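# A Continuously Differentiable Exact Penalty Function from Five Gradient Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradients of the classical continuously differentiable exact penalty functions contain second derivatives of the problem functions. We show that a bounded number of first order evaluations can take their place. For a problem with $n$ variables, $m$ inequality constraints and Lipschitz continuous first derivatives, we construct a function with Lipschitz continuous gradient that has the same local and global minimizers as the $l_1$ penalty function. Its value and gradient are obtained exactly from the values and first derivatives of the problem functions at no more than five points, for all $n$ and $m$. It may have additional stationary points, but they are strict saddle points. A second construction has no additional stationary points and uses at most $(m+1)(m+2)+3$ points. Both functions are exact for the constrained problem on any compact set where a Mangasarian–Fromovitz type condition holds, if the penalty parameter is large. The results are theoretical: the Lipschitz constants involve large polynomial factors in the dimension.

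**Key words:** exact penalty function, constrained optimization, SQP method, first order evaluations, deterministic smoothing

## 1. Introduction

This paper concerns the problem

$$
(P)\qquad \min\ f(x)\quad \text{s.t.}\quad g(x)\le 0,
$$

where $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ have Lipschitz continuous first derivatives.

A long-standing aim is to replace (P) by the unconstrained minimization of one smooth function. Adding a differentiable function of the constraint values to $f$ does not achieve this in general, see Bertsekas [2]. Fletcher [8] obtained a smooth exact penalty function by inserting a least squares multiplier estimate into the augmented Lagrangian. His approach was extended to inequalities by Glad and Polak [9], Di Pillo and Grippo [4] and Lucidi [15], and a recent implementation is described in [6]. The multiplier estimate depends on $\nabla f$ and $\nabla g$, so the gradients of these functions contain second derivatives.

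For this reason first order SQP methods use such functions only through approximate derivatives. Powell and Yuan [18] replaced the derivative of the multiplier estimate by a difference quotient along the search direction. Facchinei [7] and Qi and Yang [19] did the same for Lucidi's function. They proved global convergence, and showed that superlinear steps are accepted without strict complementarity. A difference quotient is cheap, but it yields one directional derivative, and that only approximately.

Other constructions remove part of the difficulty. The function of Huyer and Neumaier [11] contains no derivatives, but it is not differentiable at the solution. The gradient of the constraint dissolving function [22] avoids second derivatives of $f$, but in general not those of the constraints. The Moreau envelope of the $l_1$ penalty function is smooth and exact, but each of its values requires the solution of a nonlinear program.

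We ask whether there is a smooth exact penalty function whose *exact* gradient costs a bounded number of evaluations. By an *evaluation* we mean the computation of $f$, $g$, $\nabla f$ and $\nabla g$ at one point. The obvious approaches need at least $n+1$ evaluations. This is the cost of a finite difference Hessian. By Lebesgue's covering theorem, it is also the least overlap of a fine partition of unity with which local models could be joined. For general Lipschitz functions, deterministic smoothing that preserves approximate stationarity is known to require a number of evaluations growing with $n$ [12, 14].

The answer is nevertheless positive. We construct a function $Z$ with the following features.

- Its gradient is Lipschitz continuous on $\mathbb R^n$.
- Its value and gradient are computed exactly from at most five evaluations.
- Its local and global minimizers are those of the $l_1$ penalty function. No constraint qualification is needed for this.
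- Outside the stationary set of the $l_1$ penalty function, $Z$ is twice continuously differentiable and the same evaluations give its Hessian. Every stationary point of $Z$ there is a strict saddle point.

The saddle points can be avoided with at most $(m+1)(m+2)+3$ evaluations, a number still independent of $n$. Both constructions are deterministic. They require a bound on the Lipschitz constant of the derivatives, and one convex quadratic program is solved for each evaluation. We assume exact real arithmetic.

Section 2 contains the assumptions and some facts on the $l_1$ penalty function. We construct $Z$ in Section 3. In Section 4 we prove its exactness and show that one evaluation would not suffice. Section 5 removes the saddle points, Section 6 treats global and superlinear convergence, and Section 7 concludes. Three auxiliary proofs are in Appendix A.

We write $\|\cdot\|$ for the Euclidean norm and the induced norms, $t^+:=\max\{t,0\}$, and $\lambda_{\min}$ for the least eigenvalue. For a vector function $F$, $\nabla F$ is the transposed Jacobian. The symbol $D^j$ denotes the $j$th derivative, and $\mathbf 1[\cdot]$ is the indicator of a condition. Constants implied by $O(\cdot)$ are absolute.

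## 2. Preliminaries

The following hypothesis is in force throughout.

**ASSUMPTION A1.** The Jacobian of $(f,g)$ is Lipschitz continuous on $\mathbb R^n$ with constant $L>0$.

If the data are twice continuously differentiable, A1 can be arranged by modifying them outside a large ball. For a penalty parameter $\tau>0$ and a scaling parameter $\epsilon>0$, put

$$
\psi(x):=\sum_{i=1}^m g_i(x)^+,\qquad \varphi(x):=\epsilon\,[f(x)+\tau\psi(x)].
$$

Let $V(x)$ be the set of $\nu\in[0,1]^m$ with $\nu_i=1$ if $g_i(x)>0$ and $\nu_i=0$ if $g_i(x)<0$. The stationary set of $\varphi$ is

$$
S:=\{x:\ \nabla f(x)+\tau\nabla g(x)\nu=0\ \text{ for some }\nu\in V(x)\}.
$$

Our second hypothesis is used only to pass from $\varphi$ to (P).

**ASSUMPTION A2.** The set $X\subset\mathbb R^n$ is compact, and $\nabla g(x)\nu\neq0$ whenever $x\in X$, $\nu\in V(x)$ and $\max_i\nu_i=1$.

At a feasible point this is the Mangasarian–Fromovitz condition. At an infeasible point it says that $\psi$ is not stationary. It follows from Assumptions A1–A3 of [19], with $X$ the closure of the set $\mathcal A$ used there. The next result is classical, cf. [4, 10]. Appendix A gives a proof of this version.

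**PROPOSITION 2.1.** *Under A2, the following statements hold for all sufficiently large $\tau$.*

(i) *$S\cap X$ is the set of KKT points of (P) in $X$.*

(ii) *A point of $X$ is a local minimizer of $\varphi$ if and only if it is a local solution of (P). If $f$ grows quadratically on the feasible set near such a point, then $\varphi$ grows quadratically near it.*

One evaluation at $x$ allows us to solve the always feasible subproblem

$$
QP(x)\qquad \min_d\ \epsilon\Big[f(x)+\nabla f(x)^Td+\tau\sum_{i=1}^m\big(g_i(x)+\nabla g_i(x)^Td\big)^+\Big]+\tfrac12\|d\|^2 .
$$

We denote its value by $E(x)$ and its solution by $d(x)$, and set $r(x):=\|d(x)\|$. Define

$$
\bar\tau:=\sqrt{1+m\tau^2},\qquad F:=\epsilon\bar\tau\,(f,g),\qquad Y:=\bar\tau^{-1}\big(\{1\}\times[0,\tau]^m\big),\qquad \ell:=\epsilon\bar\tau L .
$$

Then $Y$ lies in the unit ball, $\nabla F$ is $\ell$-Lipschitz, and $\varphi(x)=\max_{y\in Y}y^TF(x)$. In particular $\varphi+\frac\ell2\|\cdot\|^2$ is convex. Decreasing $\epsilon$ makes $\ell$ as small as we wish and changes neither $S$ nor the minimizers of $\varphi$.

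In the proofs we compare $Z$ with the Moreau envelope

$$
M(x):=\min_z\ \varphi(z)+\tfrac12\|z-x\|^2 .
$$

For $\ell\le1/2$ the minimizer $\hat x$ is unique, $\nabla M(x)=x-\hat x$, and $\nabla M$ is Lipschitz with constant $\max\{1,\ell/(1-\ell)\}=1$, see [3]. Hence $\rho(x):=\|\nabla M(x)\|$ is 1-Lipschitz and vanishes exactly on $S$. By strong convexity,

$$
\varphi(\hat x)+\tfrac12\rho(x)^2=M(x)\le\varphi(x)-\tfrac14\rho(x)^2. \tag{1}
$$

The subproblem approximates $M$ and $\nabla M$. Comparisons of this kind appear in [5], and the proof is in Appendix A.

**PROPOSITION 2.2.** *If $0<\theta\le1/100$ and $\ell\le\theta^2/3$, then on $\mathbb R^n$*

$$
|E-M|\le\theta\rho^2,\qquad \|d+\nabla M\|\le\theta\rho . \tag{2}
$$

We always take $\theta$ and $\ell$ in this range. Thus $0.99\rho\le r\le1.01\rho$, and $d(x)=0$ if and only if $x\in S$.

## 3. The Penalty Function

The construction has three ingredients. The first smooths a scalar function using only two of its values, but may create local minimizers. The second confines these minimizers to small neighborhoods of lattice points and connects each neighborhood to a lower one by a descending channel, in the spirit of cancellation in Morse theory. The third joins the resulting pieces by a smooth minimum, on a scale that shrinks near $S$ as in Whitney's extension method [20].

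We begin with the smoothing. It uses $n+1$ shifted grids, a device from the superposition theorems of Kolmogorov [13] and Ostrand [17].

**LEMMA 3.1.** *There is a constant $A\ge1$, bounded by a polynomial in $n$, with the following property. For $s,\omega>0$, every function $v:\mathbb R^n\to\mathbb R$ can be assigned a $C^\infty$ function $T_{s,\omega}v$ such that, if*

$$
|v(z)-v(x)|\le\omega\quad\text{whenever }\|z-x\|_\infty\le s/2, \tag{3}
$$

*then*

$$
|T_{s,\omega}v(x)-v(x)|\le A\omega,\qquad \|D^jT_{s,\omega}v(x)\|\le A\omega/s^j\quad(j=1,2,3),
$$

*and $T_{s,\omega}v$ is determined near $x$ by $v(x)$ and one further value of $v$.*

*Proof.* By scaling, let $s=\omega=1$, and put $N:=n+1$. Choose a smooth 1-periodic function $b:\mathbb R\to[0,1]$ that vanishes within distance $1/(4N)$ of $\frac12+\mathbb Z$, equals 1 at distance at least $1/(2N)$ from this set, and satisfies $|b^{(j)}|=O(N^j)$ for $j\le3$. For $k\in\mathbb Z$ let

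$$
b_k(x):=\prod_{j=1}^n b(x_j-k/N),\qquad p_k(x)_j:=k/N+\lfloor x_j-k/N+\tfrac12\rfloor .
$$

Both depend only on $k$ modulo $N$. For each $j$, we have $b(x_j-k/N)<1$ for at most one residue $k$. There are $n$ coordinates and $n+1$ residues, so $b_k(x)=1$ for some $k$. The functions $w_k:=b_k/(b_0+\dots+b_n)$ are therefore smooth, their first three derivatives are polynomially bounded in $n$, and any $N$ consecutive ones sum to 1. Define

$$
Tv(x):=3N\sum_{k\in\mathbb Z}w_k(x)\Big(\mathbf 1[v(p_k(x))\ge3k]-\mathbf 1[k\le0]\Big).
$$

For each residue $k$, either $w_k$ vanishes near $x$ or $p_k$ is constant near $x$. So near $x$ the indicators may be frozen at their values at $x$, and the sum is finite. Hence $Tv$ is smooth.

Assume (3), and choose an integer $k_0$ with $|v(x)-3k_0|\le3/2$. Since $|v(p_k(x))-v(x)|\le1$, the first indicator is 1 for $k<k_0$ and 0 for $k>k_0$. It therefore equals $\mathbf 1[k\le k_1]$, where $k_1\in\{k_0-1,k_0\}$ is determined by the single value $v(p_{k_0}(x))$. Write $k_1=qN+i$ with $0\le i<N$. Then near $x$

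$$
Tv=3N(q+w_1+\dots+w_i).
$$

This gives the derivative bounds and $|Tv(x)-v(x)|\le3N+2$. □

We next describe the smooth minimum. A *scale* is a number $h=2^j$ with $j\in\mathbb Z$. Let $0<\delta\le1/100$, $\gamma:=\delta/300$ and $0<\mu\le\gamma$, and put

$$
U_h:=\{x:\ h/4<\rho(x)<4h\},\qquad u_h:=M+\delta(\rho-h)^2 .
$$

Suppose that for each scale $h$ we are given functions, called *pieces*, as follows.

(a) There is one principal piece $P_h$, defined on $U_h$, with $|P_h-u_h|\le\gamma h^2$.

(b) There may be auxiliary pieces $P$, defined on sets $U_h\cap Q$. The sets $Q$ are open, form a locally finite family, and no point of $U_h$ lies in two of them. Each such piece satisfies $P\ge u_h-\gamma h^2$, and $P>P_h+\mu h^2$ outside a compact subset of $Q$.

(c) Every piece satisfies $\|\nabla P\|\le C_0h$, and $\nabla P$ is locally Lipschitz with constant $C_0$.

Index the pieces of all scales by $i$, and let $\mu_i:=\mu h_i^2$, where $h_i$ is the scale of $P_i$. Set $Z:=\varphi$ on $S$. For $x\notin S$, let $Z(x)$ be the unique solution of

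$$
\sum_i t_i^3=1,\qquad t_i:=\Big(\frac{Z(x)-P_i(x)}{\mu_i}\Big)^+, \tag{4}
$$

where the sum runs over the finitely many pieces defined at $x$. A piece is *active* at $x$ if $t_i>0$.

**LEMMA 3.2.** *Under (a)–(c), the following statements hold, with $C$ bounded by a polynomial in $C_0$ and $1/\mu$.*

(i) *Near $x\notin S$, the only pieces that can be active are those defined at $x$ whose scale lies in $(r(x)/2,\,2r(x))$. There are at most two such scales. A piece active at $x$ has $h_i\ge\rho(x)/2$.*

(ii) *For all $x$,*

$$
\varphi(\hat x)+\tfrac14\rho(x)^2\le Z(x)\le\varphi(x). \tag{5}
$$

(iii) *$Z$ is differentiable, $\nabla Z$ is $C$-Lipschitz on $\mathbb R^n$, and $\nabla Z=0$ on $S$. Outside $S$,*

$$
\nabla Z=\sum_i\pi_i\nabla P_i,\qquad \pi_i:=\frac{t_i^2/\mu_i}{\sum_jt_j^2/\mu_j}. \tag{6}
$$

(iv) *If the pieces are $C^3$ with $\|D^3P_i\|\le C_0/h_i$, then $Z$ is $C^2$ outside $S$, its Hessian has local Lipschitz constant at most $C/\rho$, and*

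$$
\nabla^2Z=\sum_i\pi_i\nabla^2P_i-\sum_i\kappa_i(\nabla P_i-\nabla Z)(\nabla P_i-\nabla Z)^T,\qquad \kappa_i\ge2\pi_i/\mu_i . \tag{7}
$$

*Proof.* By (4), $\min_iP_i<Z\le\min_i(P_i+\mu_i)$ outside $S$. Some scale $h$ satisfies $|\rho-h|\le\rho/3$, and its principal piece gives

$$
Z\le M+\tfrac19\delta\rho^2+\tfrac{32}9\gamma\rho^2\le M+\tfrac18\delta\rho^2 .
$$

Every piece defined at the point satisfies $P_i\ge M+\delta(\rho-h_i)^2-16\gamma\rho^2$. It follows that $|Z-M|\le\delta\rho^2$, which gives (ii) by (1). It also follows that an active piece has $|h_i-\rho|\le0.43\rho$. Since $\rho$ is continuous and $|r-\rho|\le0.01\rho$, scales outside $(r(x)/2,2r(x))$ are inactive near $x$. By (b), so are auxiliary pieces with $x\notin Q$. This proves (i).

Thus (4) locally involves a fixed collection of at most four pieces, and the implicit function theorem gives (6). In particular $\|\nabla Z\|=O(C_0\rho)$, so each $t_i$ has local Lipschitz constant $O(C_0/(\mu\rho))$. The same holds for $\pi_i$, because $0\le t_j\le1$, $\sum_jt_j^2\ge1$, and the numbers $\mu_j$ involved differ by a factor of at most 4. Hence $\nabla Z$ is locally $C$-Lipschitz outside $S$.

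If $x^*\in S$, then $|Z(x)-M(x)|\le\delta\|x-x^*\|^2$, so $\nabla Z(x^*)=0$. If a segment $[x,z]$ contains such a point, then

$$
\|\nabla Z(x)-\nabla Z(z)\|\le C(\rho(x)+\rho(z))\le C\|x-z\|.
$$

On other segments the local bound applies. This proves (iii).

A second differentiation of (4) gives (7) with $\kappa_i=2t_i\mu_i^{-2}/\sum_jt_j^2\mu_j^{-1}$. The inequality for $\kappa_i$ follows from $t_i\ge t_i^2$. The estimates above bound $\kappa_i$ by $C/\rho^2$ and its local Lipschitz constant by $C/\rho^3$. After enlarging $C$, this proves (iv). □

We now choose the pieces. Define, in this order,

$$
\delta:=\frac1{100\sqrt n},\qquad \omega:=\frac{\delta}{20A},\qquad s:=\frac{\omega}{\sqrt n},\qquad K_0:=\frac{A\omega}{s^2},
$$

$$
K:=\frac{1000\,nK_0^2}{\delta},\qquad a:=\frac{2\sqrt nK_0}{K},\qquad \eta:=\frac{\gamma}{6nK},\qquad \theta:=\frac{\eta\omega}{20}.
$$

Note that $K_0\ge1$, $a\le\delta/500$ and $Ka^2=\delta/250$. These constants, those introduced below, and their reciprocals are bounded by polynomials in $n$.

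Fix a scale $h$ and use the variable $\xi=x/(\eta h)$. Let $\Omega:=U_h/(\eta h)$ and

$$
u(\xi):=\frac{u_h(x)}{6\eta h^2},\qquad v(\xi):=\frac{E(x)+\delta(r(x)-h)^2}{6\eta h^2}.
$$

A value of $v$ costs one evaluation. For $p\in\mathbb Z^n$, let $e(p)$ be a signed coordinate vector $e$ that maximizes $e^Td(\eta hp)$, with ties broken by a fixed rule.

**LEMMA 3.3.** *Let $\xi\in\Omega$. On the ball of radius 3 about $\xi$, the function $u$ is 1-Lipschitz and $|v-u|\le\omega/4$. If $p\in\mathbb Z^n$ and $\|p-\xi\|\le2$, then*

$$
u(p+e(p))\le u(p)-\delta,\qquad e(p)^Td(\eta h\xi)>0 . \tag{8}
$$

*Proof.* On the corresponding ball in the variable $x$ we have $h/5<\rho<5h$. There $M$ is $5h$-Lipschitz and $\delta(\rho-h)^2$ is $8\delta h$-Lipschitz, so $u$ is 1-Lipschitz. From (2) we get $|v-u|\le5\theta/\eta=\omega/4$.

At the point $\eta hp$, (2) and $\theta\le\delta$ give

$$
e(p)^T\nabla M\le-r/\sqrt n+\theta\rho\le-0.9\rho/\sqrt n\le-18\delta h .
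$$

Since $5\eta\le\delta$, we have $e(p)^T\nabla M\le-17\delta h$ on the whole ball. A step of length $\eta h$ along $e(p)$ therefore lowers $u_h$ by at least $9\delta\eta h^2$. Finally, $e(p)^Td(\eta h\xi)\ge17\delta h-5\theta h>0$. □

For $p\in\mathbb Z^n$ write $\xi=p+te(p)+\zeta$ with $\zeta\perp e(p)$. Define the cylinders

$$
Q_p:=\{-3a<t<1-3a,\ \|\zeta\|<3a\},\qquad Q_p':=\{-2a\le t\le1-4a,\ \|\zeta\|\le2a\}.
$$

Fix a smooth nondecreasing function $\chi$ equal to 0 on $(-\infty,1]$ and to 1 on $[2,\infty)$. The *channel* from $p$ is

$$
G_p(\xi):=v(p)-\tfrac14\delta(1+t)+nK\big[\chi(-t/a)+\chi(\|\zeta\|^2/a^2)\big],\qquad \xi\in Q_p .
$$

It is determined by one evaluation, at $\eta hp$. Let $K_1=O(nK/a^2)$ be a common upper bound for $\|\nabla^2G_p\|$ and $K_0+K$.

We also need a smooth 1-periodic function $c$ such that

$$
\begin{gathered}
0\le c\le\tfrac18,\qquad c''\le1,\qquad c(t)=\tfrac12t^2\ \text{ for }|t|\le\tfrac14,\\
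|c'(t)|\ge\tfrac18\ \text{ or }\ c''(t)\le-9K_1\quad\text{ for each }t\in[\tfrac14,\tfrac34].
\end{gathered}\tag{9}
$$

To obtain one, put $\sigma:=1/(72K_1)$. By rescaling a fixed function, take a smooth even probability density $q$ supported in $[-\sigma,\sigma]$ with $q\ge1/(2\sigma)$ on $[-\sigma/2,\sigma/2]$. Set $c(0)=c'(0)=0$ and $c''(t)=1-q(t-\frac12)$ on $[0,1]$. Then $c$ is symmetric about $\frac12$ and $c'(\frac12-t)=\int_0^tq-t$, from which (9) follows. The *background* is

$$
B(\xi):=T_{s,\omega}v(\xi)+K\sum_{j=1}^nc(\xi_j).
$$

By Lemma 3.3, condition (3) holds at each point of $\Omega$. Hence on $\Omega$

$$
|T_{s,\omega}v-u|\le\delta/10,\qquad \|\nabla T_{s,\omega}v\|\le K_0,\qquad\|\nabla^2T_{s,\omega}v\|\le K_0, \tag{10}
$$

and in particular $\nabla^2B\preceq K_1I$.

**PROPOSITION 3.1.** *The following statements hold at every $\xi\in\Omega$, those on $G_p$ when $\xi\in Q_p$.*

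(i) *The point $\xi$ lies in at most one $Q_p$. The only candidate for $p$ is determined by $\xi$ and $d(\eta h\xi)$.*

(ii) *$|B-u|\le nK$ and $G_p\ge u-nK$.*

(iii) *If $\xi\notin Q_p'$, then $G_p>B+\delta/10$. If $\|\xi-p\|\le a$, then $G_p<B-\delta/10$.*

(iv) *$\|\nabla G_p\|\ge\delta/4$. If $\operatorname{dist}(\xi,\mathbb Z^n)>a$, then $\|\nabla B\|\ge1$ or $\lambda_{\min}(\nabla^2B)\le-8K_1$.*

*Proof.* (i) Let $J$ be the set of $j$ with $\operatorname{dist}(\xi_j,\mathbb Z)\ge3a$, and suppose $\xi\in Q_p$. If $|t|<3a$, then $J=\emptyset$ and $p$ is the lattice point nearest to $\xi$. Otherwise $J=\{j\}$, where $j$ is the coordinate of $e(p)$. By (8), the sign of $e(p)$ is that of $d_j(\eta h\xi)$. So $p$ is obtained by rounding $\xi_j$ down if this sign is positive and up if it is negative, and rounding the other coordinates to the nearest integer.

(ii) This follows from (9), (10), Lemma 3.3 and $\|\xi-p\|\le2$.

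(iii) Recall that $|v(p)-u(p)|\le\omega/4\le\delta/80$. If $t<-2a$ or $\|\zeta\|>2a$, then

$$
G_p\ge u(p)-\delta+nK,\qquad B\le u(p)+3+nK/8 .
$$

If $t>1-4a$, then $\|\xi-p-e(p)\|\le5a$, and (8)–(10) give

$$
B\le u(p)-\delta+5a+\tfrac1{10}\delta+\tfrac{25}2Ka^2\le u(p)-0.84\,\delta,\qquad G_p\ge u(p)-0.52\,\delta .
$$

This proves the first claim. If $\|\xi-p\|\le a$, both terms containing $\chi$ vanish. Then $G_p\le u(p)-0.23\,\delta$, while $B\ge u(p)-a-\delta/10\ge u(p)-0.11\,\delta$.

(iv) We have $\partial G_p/\partial t\le-\delta/4$. If $\operatorname{dist}(\xi,\mathbb Z^n)>a$, some $\xi_j$ is farther than $a/\sqrt n=2K_0/K$ from $\mathbb Z$. By (9), either $K|c'(\xi_j)|\ge2K_0$ or $c''(\xi_j)\le-9K_1$. By (10), either $|\partial_jB|\ge K_0\ge1$ or $\partial_j^2B\le-8K_1$. □

We take as pieces of scale $h$ the functions

$$
6\eta h^2B\big(x/(\eta h)\big)\quad\text{(principal)},\qquad 6\eta h^2G_p\big(x/(\eta h)\big),\ \ p\in\mathbb Z^n\quad\text{(auxiliary)},
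$$

and we put

$$
H:=6K_1/\eta,\qquad \mu:=\delta^2/(16H).
$$

Since $6\eta nK=\gamma$ and $\mu<6\eta\delta/10<\gamma$, Proposition 3.1 yields (a) and (b). The first three derivatives of $B$ and $G_p$ are polynomially bounded on $\Omega$. Hence $\|D^jP_i\|\le C_0h_i^{2-j}$ for $j=1,2,3$, with $C_0$ polynomial in $n$. All parts of Lemma 3.2 therefore apply to the resulting function $Z$, which is evaluated as follows.

**ALGORITHM 3.1.**

*Data:* $x\in\mathbb R^n$.

*Step 1.* Solve $QP(x)$. If $d(x)=0$, return $Z(x)=\varphi(x)$ and $\nabla Z(x)=0$.

*Step 2.* For each scale $h\in(r(x)/2,2r(x))$, compute the one further value of $v$ required by Lemma 3.1. This determines $B$ near $\xi=x/(\eta h)$.

*Step 3.* For each of these scales, find the candidate $p$ of Proposition 3.1 (i), if there is one, and solve $QP(\eta hp)$. This decides whether $\xi\in Q_p$ and determines $G_p$.

*Step 4.* Solve the piecewise cubic equation (4) with these pieces. Return $Z(x)$ and the derivatives (6) and (7).

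By Lemma 3.2 (i), the output is exact. Step 1 uses one evaluation, and Steps 2 and 3 use at most two each.

## 4. Exactness

We can now prove the main result.

**THEOREM 4.1.** *There is a constant $C\ge2$, depending only on $n$ and bounded by a polynomial in $n$, with the following property. If A1 holds and $\epsilon L\sqrt{1+m\tau^2}\le1/C$, then the function $Z$ of Section 3 satisfies:*

(i) *$\nabla Z$ is $C$-Lipschitz on $\mathbb R^n$. Outside $S$ the function is $C^2$, and for $x\notin S$ and $\|z-x\|\le r(x)/2$,*

$$
\|\nabla^2Z(z)-\nabla^2Z(x)\|\le C\|z-x\|/r(x).
$$

(ii) *$Z(x)$, $\nabla Z(x)$ and, for $x\notin S$, $\nabla^2Z(x)$ are computed from at most five evaluations.*

(iii) *On $S$ we have $Z=\varphi$ and $\nabla Z=0$. At every $x\notin S$,*

$$
\|\nabla Z(x)\|\ge r(x)/C\qquad\text{or}\qquad\lambda_{\min}(\nabla^2Z(x))\le-1 .
$$

(iv) *$Z$ and $\varphi$ have the same local minimizers, the same strict local minimizers and the same global minimizers.*

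*Proof.* Take $C\ge3/\theta^2$, so that (2) holds. For a suitable $C$, parts (i), (ii) and the first statement of (iii) follow from Lemma 3.2 and Algorithm 3.1.

Let $x\notin S$ and suppose $\|\nabla Z(x)\|<\delta\rho(x)/4$. At most four pieces are active, so one of them, $P_i$, has $\pi_i\ge1/4$. A principal piece is inactive where $\operatorname{dist}(\xi,\mathbb Z^n)\le a$, because by Proposition 3.1 (iii) a channel of the same scale lies more than $\mu h^2$ below it. Proposition 3.1 (iv), expressed in the variable $x$, therefore gives

$$
\lambda_{\min}(\nabla^2P_i)\le-8H\qquad\text{or}\qquad\|\nabla P_i\|\ge\delta h_i .
$$

Every piece has Hessian at most $HI$. In the first case, (7) yields $\lambda_{\min}(\nabla^2Z)\le H-2H$. In the second case $\|\nabla P_i-\nabla Z\|\ge\delta h_i/2$, since $\rho\le2h_i$. Evaluating (7) in the direction $\nabla P_i-\nabla Z$ gives

$$
\lambda_{\min}(\nabla^2Z)\le H-\frac1{2\mu h_i^2}\cdot\frac{\delta^2h_i^2}4=-H .
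$$

As $H\ge1$, this proves (iii).

Let $x^*$ be a local minimizer of $Z$. By (iii), $x^*\in S$. Then $\varphi(x)\ge Z(x)\ge Z(x^*)=\varphi(x^*)$ near $x^*$. Conversely, let $x^*$ be a local minimizer of $\varphi$. Then $x^*\in S$, and $\hat x\to x^*$ as $x\to x^*$. By (5),

$$
Z(x)\ge\varphi(\hat x)+\tfrac14\|x-\hat x\|^2\ge\varphi(x^*)=Z(x^*)
$$

near $x^*$. Both chains of inequalities preserve strictness, and they hold for all $x$ when the minimizer is global. □

Combining the theorem with Proposition 2.1 gives exactness for (P).

**COROLLARY 4.1.** *Let A1 and A2 hold, let $\tau$ be sufficiently large, and let $\epsilon$ be as in Theorem 4.1. The local minimizers of $Z$ in $X$ are exactly the local solutions of (P) in $X$. Every KKT point in $X$ is stationary for $Z$, with $Z=\epsilon f$ there. At every other stationary point of $Z$ in $X$, the Hessian has an eigenvalue at most $-1$.*

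The number five cannot be reduced to one.

**PROPOSITION 4.1.** *Fix $n,m\ge1$ and $L,\tau,\epsilon,\Lambda>0$. No deterministic rule assigns to every problem satisfying A1 a function $Z$ such that $\nabla Z$ is $\Lambda$-Lipschitz, $Z=\varphi$ and $\nabla Z=0$ on $S$, and $Z(x)$ and $\nabla Z(x)$ are computed from one evaluation.*

*Proof.* Suppose there is such a rule. After dividing $Z$ by $\epsilon$, we may take $\epsilon=1$. Let $g_i\equiv-1$ for $i\ge2$, and let $0<b<\tau$.

The evaluation point depends only on $x$, and it must be $x$ itself. Otherwise take $g_1(z)=x_1-z_1$ and $f(z)=bz_1$, so that $x\in S$. Add to $f$ a small smooth bump that is a nonzero constant near $x$ and vanishes near the evaluation point. This keeps $x$ in $S$ and changes $\varphi(x)$, but does not change $Z(x)$.

Now fix $t>0$, and let $e_1$ be the first coordinate vector. Let $Z_b$ be the function assigned to $g_1(z)=-z_1$ and $f_b(z)=b(z_1-t)$, and put $\Phi(b):=Z_b(te_1)$. Since $0\in S$,

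$$
|\Phi(b)+bt|\le\Lambda t^2/2 . \tag{11}
$$

For small $\beta>0$ put $\alpha:=4\beta/L$. Add to $f_b$ the function of $w=z_1-t$ that equals 0 for $w\le-\alpha$, $\beta w(w+\alpha)^2/\alpha^2$ for $-\alpha\le w\le0$, and $\beta w$ for $w\ge0$. The new problem satisfies A1. Its evaluation at $(t-\alpha)e_1$ agrees with that of $f_b$, and its evaluation at $te_1$ agrees with that of $f_{b+\beta}$. Hence

$$
|\Phi(b+\beta)-\Phi(b)|\le\Lambda\alpha^2=16\Lambda\beta^2/L^2 .
$$

So $\Phi$ is constant on $(0,\tau)$. Then (11) gives $\tau t\le\Lambda t^2$, which is false for small $t$. □

## 5. Removal of the Saddle Points

The classical differentiable penalty functions are also exact with respect to stationary points. This property too can be obtained at a cost independent of $n$.

**THEOREM 5.1.** *There is a constant $C$, bounded by a polynomial in $n$ and $m$, with the following property. If A1 holds and $\epsilon L\sqrt{1+m\tau^2}\le1/C$, then there is a function $\tilde Z$ with $C$-Lipschitz gradient such that:*

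(i) *$\tilde Z(x)$ and $\nabla\tilde Z(x)$ are computed from at most $(m+1)(m+2)+3$ evaluations.*

(ii) *$\|\nabla\tilde Z(x)+d(x)\|\le\|d(x)\|/5$ for all $x$. In particular, the stationary set of $\tilde Z$ is $S$.*

(iii) *$\tilde Z=\varphi$ on $S$, and $\tilde Z$ and $\varphi$ have the same local and global minimizers.*

The construction starts from the dual form of the subproblem,

$$
E(x)=\max_{y\in Y}\ y^TF(x)-\tfrac12\|\nabla F(x)y\|^2,\qquad d(x)=-\nabla F(x)y^0, \tag{12}
$$

where $y^0$ is any maximizer. Derivatives enter $E$ only through the symmetric matrix $R:=(\nabla F^T\nabla F)^{1/2}$, whose size does not depend on $n$. We smooth its entries.

The inequality of Araki and Yamagami [1] states that the map $J\mapsto(J^TJ)^{1/2}$ is $\sqrt2$-Lipschitz in the Frobenius norm. It extends to rectangular matrices by padding with zeros. Each entry of $R$ is therefore $\sqrt{2(m+1)}\,\ell$-Lipschitz. Let $\theta\le1/100$, to be chosen below, and assume

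$$
\ell\le\min\Big\{\frac{\theta^2}3,\ \frac{\theta}{A(m+1)^{3/2}\sqrt n}\Big\}.
$$

Then (3) holds for each entry with $s=h$ and $\omega=\theta h/(A(m+1))$. Lemma 3.1 gives a smooth symmetric matrix function $R_h$ with

$$
\|R_h-R\|\le\theta h,\qquad\|DR_h\|\le\theta,\qquad\|D^2R_h\|\le\theta/h . \tag{13}
$$

We add a dual regularization, as in stabilized SQP methods [21], and define

$$
E_h(x):=\max_{y\in Y}\Psi(x,y),\qquad \Psi(x,y):=y^TF(x)-\tfrac12\|R_h(x)y\|^2-\tfrac12\theta^2h^2\|y\|^2 .
$$

The next lemma is proved in Appendix A.

**LEMMA 5.1.** *We have $\nabla E_h(x)=\nabla_x\Psi(x,y)$ at the unique maximizer $y$. On $U_h$,*

$$
|E_h-M|=O(\theta h^2),\qquad\|\nabla E_h-\nabla M\|=O(\sqrt\theta\,h),
$$

*and $\nabla E_h$ is locally Lipschitz with an absolute constant.*

*Proof of Theorem 5.1.* We apply Lemma 3.2 with $\delta:=1/(800A\sqrt n)$, $\mu:=\gamma=\delta/300$ and no auxiliary pieces. Let $\theta$ be a sufficiently small absolute multiple of $\gamma/A$. Put

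$$
\beta_h:=T_{s,\omega}\big[\delta(r-h)^2\big],\qquad \omega:=\frac{\gamma h^2}{4A},\qquad s:=\frac{\omega}{8\delta h\sqrt n}.
$$

On the cube of side $s$ about a point of $U_h$ we have $\rho<5h$. There $\delta(\rho-h)^2$ is $8\delta h$-Lipschitz and differs from $\delta(r-h)^2$ by at most $\theta h^2\le\omega/4$. So (3) holds on $U_h$. Lemma 3.1 gives

$$
|\beta_h-\delta(\rho-h)^2|\le\gamma h^2/2,\qquad\|\nabla\beta_h\|\le8A\sqrt n\,\delta h=h/100,
$$

and a polynomial bound on $\nabla^2\beta_h$.

By Lemma 5.1, the pieces $P_h:=E_h+\beta_h$ satisfy (a) and (c), and $\|\nabla P_h-\nabla M\|\le h/50\le\rho/10$ on $U_h$. Let $\tilde Z$ be the function given by Lemma 3.2. By (6), $\|\nabla\tilde Z-\nabla M\|\le\rho/10$, and (ii) follows from (2). Part (iii) follows from (ii) and (5), as in Theorem 4.1.

At $x\notin S$ at most two scales matter. Besides the evaluation at $x$, each needs one evaluation for $\beta_h$ and one for each of the $(m+1)(m+2)/2$ distinct entries of $R_h$. This proves (i). □

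Under A2 and for large $\tau$, the stationary points of $\tilde Z$ in $X$ are thus exactly the KKT points of (P) in $X$.

## 6. Global and Superlinear Convergence

We return to the function $Z$ of Theorem 4.1. Since its Hessian comes at no further cost in evaluations, a standard negative curvature step [16] leaves its saddle points. The following method also uses $Z$ as a merit function for arbitrary trial steps, for example SQP steps.

**ALGORITHM 6.1.**

*Data:* $x^1\in\mathbb R^n$. Set $k:=1$.

*Step 1.* If $d(x^k)=0$, stop.

*Step 2.* Choose any trial step $p^k$. If $Z(x^k+p^k)\le Z(x^k)-r(x^k)^2/16$, set $x^{k+1}:=x^k+p^k$ and go to Step 5.

*Step 3.* If $\lambda_{\min}(\nabla^2Z(x^k))\le-1$, let $w$ be a corresponding eigenvector with $\|w\|=r(x^k)$ and $w^T\nabla Z(x^k)\le0$. Otherwise let $w:=-\nabla Z(x^k)$.

*Step 4.* Set $x^{k+1}:=x^k+\alpha w$, where $\alpha$ is the largest of $1,\frac12,\frac14,\dots$ with $Z(x^k+\alpha w)\le Z(x^k)-\alpha^2\|w\|^2/4$.

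*Step 5.* Set $k:=k+1$ and go to Step 1.

**THEOREM 6.1.** *Let the hypotheses of Theorem 4.1 hold, and let $\varphi$ be bounded below. Then Algorithm 6.1 is well defined, and*

$$
\sum_k\|d(x^k)\|^2\le16C^4\big(\varphi(x^1)-\inf\varphi\big).
$$

*The final iterate, or every accumulation point, belongs to $S$. Under A2 and for large $\tau$, it is a KKT point of (P) if it lies in $X$.*

*Proof.* Let $\alpha\le1/C$. By Theorem 4.1 (i), the step $\alpha w$ lowers $Z$ by at least $(\alpha^2/2-C\alpha^3/6)\|w\|^2$ in the first case of Step 3, and by at least $(\alpha-C\alpha^2/2)\|w\|^2$ in the second. Hence Step 4 ends with $\alpha\ge1/(2C)$. By Theorem 4.1 (iii), $\|w\|\ge r(x^k)/C$. So every iteration lowers $Z$ by at least $r(x^k)^2/(16C^4)$.

The bound now follows from (5). If the sequence is infinite, then $\rho(x^k)\to0$. The remaining claims follow from the continuity of $\rho$ and Proposition 2.1. □

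The next theorem excludes the Maratos effect. Like Theorem 5.1 of [19], it assumes that the trial steps are superlinear. It does not require second derivatives, linear independence or strict complementarity.

**THEOREM 6.2.** *Let the hypotheses of Theorem 4.1 hold. Suppose that $x^k\to x^*$, that $\varphi(x)\ge\varphi(x^*)+\beta\|x-x^*\|^2$ near $x^*$ for some $\beta>0$, and that $\|x^k+p^k-x^*\|/\|x^k-x^*\|\to0$. Then $x^{k+1}=x^k+p^k$ for all large $k$.*

*Proof.* The point $x^*$ belongs to $S$. By (5) and $r^2\le2\rho^2$, for $x$ near $x^*$,

$$
Z(x)-\tfrac1{16}r(x)^2-Z(x^*)\ge\beta\|\hat x-x^*\|^2+\tfrac18\|x-\hat x\|^2\ge\tfrac12\min\{\beta,\tfrac18\}\|x-x^*\|^2 .
$$

On the other hand, $Z(x^k+p^k)-Z(x^*)\le\frac C2\|x^k+p^k-x^*\|^2$. So the test in Step 2 eventually holds. □

## 7. Conclusion

For problems with Lipschitz continuous first derivatives, the exact gradient of a smooth exact penalty function requires neither second derivatives nor a number of evaluations that grows with the dimension. Five evaluations suffice if strict saddle points are allowed, and $(m+1)(m+2)+3$ suffice if they are not.

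The proofs of Theorems 4.1 and 5.1 use only that $Y$ is a compact convex subset of the unit ball. They therefore also cover the corresponding penalty functions for equality and conic constraints, with $QP(x)$ replaced by the corresponding convex subproblem.

Our constants are polynomials of high degree, and we make no claim of practical efficiency. Three questions remain open. The least number of evaluations in Theorem 4.1 lies between two and five. We do not know whether the saddle points can be removed with a number of evaluations independent of both $n$ and $m$. Nor do we know whether $C$ can be made independent of $n$.

## Appendix A

*Proof of Proposition 2.1.* The graph of $V$ is closed. By A2 and compactness, there are $\sigma>0$ and a compact neighborhood $X'$ of $X$ such that $\|\nabla g(x)\nu\|>\sigma$ whenever $x\in X'$, $\nu\in V(x)$ and $\max_i\nu_i=1$. Let $\|\nabla f\|\le\Gamma$ on $X'$, and let $\tau>\Gamma/\sigma$.

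(i) If $x\in X$ and $\nabla f(x)+\tau\nabla g(x)\nu=0$ with $\nu\in V(x)$, then $\max_i\nu_i<1$. So $x$ is feasible and $\tau\nu$ is a KKT multiplier. Conversely, a KKT multiplier $\lambda$ at $x\in X$ satisfies $\sigma\|\lambda\|_\infty\le\Gamma$. Hence $\lambda/\tau\in V(x)$ and $x\in S$.

(ii) A local minimizer of $\varphi$ in $X$ is feasible by (i), and is therefore a local solution. Conversely, let $x^*\in X$ be a local solution and let $x$ be near $x^*$. Let $z$ minimize $\psi(\cdot)+\sigma\|\cdot-x\|$. Then $\sigma\|z-x\|\le\psi(x)$, so $z$ is near $x^*$. Optimality gives $\nu\in V(z)$ with $\|\nabla g(z)\nu\|\le\sigma$, so $z$ is feasible. Finally,

$$
f(x)+\tau\psi(x)\ge f(z)+(\tau\sigma-\Gamma)\|z-x\|.
$$

This gives both local minimality and the statement on quadratic growth. □

*Proof of Proposition 2.2.* The objective of $QP(x)$ differs from $\varphi(x+d)+\frac12\|d\|^2$ by at most $\frac\ell2\|d\|^2$. These two functions of $d$ are strongly convex with moduli 1 and $1-\ell$. Put $\Delta:=\|x+d(x)-\hat x\|=\|d(x)+\nabla M(x)\|$. Evaluating each function at the minimizer of the other gives

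$$
E+\tfrac\ell2r^2\ge M+\tfrac{1-\ell}2\Delta^2,\qquad M+\tfrac\ell2\rho^2\ge E+\tfrac12\Delta^2 .
$$

Add these inequalities and use $r^2\le2\rho^2+2\Delta^2$. This yields $(2-3\ell)\Delta^2\le3\ell\rho^2$, so $\Delta\le\theta\rho$. Then $r\le2\rho$, and the same inequalities give $|E-M|\le2\ell\rho^2\le\theta\rho^2$. □

*Proof of Lemma 5.1.* Since $\Psi$ is strictly concave in $y$, the gradient formula is Danskin's theorem. Let $W$ be the matrix obtained by stacking $R_h$ and $\theta hI$, so that $\Psi=y^TF-\frac12\|Wy\|^2$. From (13) and $\|Rw\|=\|\nabla Fw\|$ we get, for all $w\in\mathbb R^{m+1}$,

$$
\big|\,\|Ww\|-\|\nabla Fw\|\,\big|\le2\theta h\|w\|,\qquad\theta h\|w\|\le\|Ww\|,\qquad\|\nabla Fw\|\le2\|Ww\|. \tag{14}
$$

Let $x\in U_h$, so that $r\le5h$. Let $y$ maximize $\Psi(x,\cdot)$, let $y^0$ be as in (12), and put $\Delta:=\|\nabla F(y-y^0)\|$. Optimality of $y^0$ gives $y^TF-\frac12\|\nabla Fy\|^2\le E-\frac12\Delta^2$. Since $\|\nabla Fy\|\le r+\Delta$, (14) implies

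$$
E-2\theta hr-2\theta^2h^2\le\Psi(x,y^0)\le E_h\le E-\tfrac12\Delta^2+2\theta h(r+\Delta).
$$

Hence $\Delta=O(\sqrt\theta h)$, $|E_h-E|=O(\theta h^2)$ and $\|Wy\|=O(h)$. For a unit vector $e$,

$$
e^T\nabla_x\Psi(x,y)=e^T\nabla F(x)y-(DW(x)[e]\,y)^TW(x)y . \tag{15}
$$

By (13), the last term is $O(\theta h)$. So $\|\nabla E_h+d\|=O(\sqrt\theta h)$, and (2) gives the two stated estimates.

Now let $[x,z]\subset U_h$ with $\|z-x\|\le h$. Let $y'$ maximize $\Psi(z,\cdot)$, and put $w:=y'-y$. For $\xi\in[x,z]$, (13) and (14) show that $\|W(\xi)y\|$ and $\|W(\xi)y'\|$ are $O(h)$ and that $\|W(\xi)w\|\le2\|W(x)w\|$. By (14) and (15),

$$
\begin{aligned}
\|\nabla_x\Psi(\xi,y')-\nabla_x\Psi(\xi,y)\|&\le\|\nabla F(\xi)w\|+\theta\|w\|\,\|W(\xi)y'\|+\theta\|W(\xi)w\|\\
&=O(\|W(x)w\|).
\end{aligned}\tag{16}
$$

Optimality of $y$ and $y'$, followed by (16), gives

$$
\tfrac12\|W(x)w\|^2\le[\Psi(x,y)-\Psi(x,y')]-[\Psi(z,y)-\Psi(z,y')]=O(\|z-x\|\,\|W(x)w\|).
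$$

Thus $\|W(x)w\|=O(\|z-x\|)$, and the left side of (16) is $O(\|z-x\|)$. By (13) and (15), we also have $\|\nabla_x\Psi(z,y)-\nabla_x\Psi(x,y)\|=O(\|z-x\|)$. Adding these two estimates proves the Lipschitz bound. □
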